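\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\qs}{q^\ast}

\begin{document}

\begin{frontmatter}

\title{One Taylor expansion gives the critical growth of every input derivative in wide
networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Singh and Singh showed that in a wide scalar-input network initialized at the edge of chaos,
the variances of the second and third input derivatives grow linearly and quadratically with
depth. Their proof evaluates five coupled recursions term by term and then corrects them for
the variance transient. We give a simpler proof that evaluates no moment of a product of
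input derivatives. A single Taylor expansion shows that the gap in the Cauchy--Schwarz
inequality between two nearby preactivations obeys a polynomial recursion, transient
included. The powers of this gap evolve by a triangular matrix, whose superdiagonal gives the
growth law. The argument is the same at every order $k$ and uses only $k$ derivatives of the
activation. It shows that the order-$k$ variance is a polynomial in depth, with explicit
leading term, up to a geometrically small error. It also proves the closure conjecture of
Singh and Singh.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When a network is trained to satisfy a differential equation, its input derivatives enter
the loss \citep{raissi2019}, so their size at initialization matters. The edge-of-chaos
prescription \citep{poole2016,schoenholz2017} keeps the variance $v_1^L$ of the first
derivative stable as the depth $L$ increases. The main theorem of Singh and
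Singh~\citep[Theorem~2]{singh2026} says that it fails to do so at the next two orders:
\begin{equation}
\label{eq:target}
v_2^L = 3\chi_2(v_1^\ast)^2L+O(1),
\qquad
v_3^L = \tfrac{45}{2}\chi_2^2(v_1^\ast)^3L^2+O(L).
\end{equation}
Here $v_1^\ast=\lim_L v_1^L$, and $\chi_2$ measures the mean squared curvature of the
activation.

Their proof expands each derivative by Fa\`a di Bruno's formula. This produces fifteen
expectations, spread over five covariances, which are evaluated by Gaussian regression,
integration by parts and Isserlis' formula. Several moments of the activation appear and then
cancel. A second pass is needed because the preactivation variance depends on the input and
only approaches its fixed point.

The proof given here expands in the covariance of two nearby preactivations and takes input
derivatives last. We follow one function, the amount $D_\ell$ by which that covariance falls
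short of the product of the two standard deviations. At criticality a layer acts on it by
$D\mapsto D-\tfrac12\chi_2D^2+\cdots$, and the transient only perturbs the coefficients.
Since $D_\ell$ vanishes to second order where the inputs meet, only finitely many of its
powers affect a given derivative, and on those powers the recursion is linear and triangular.
Beyond calculus and linear algebra, the proof uses only Price's formula for differentiating a
Gaussian expectation in the covariance.

The scope is that of \citep[Theorem~2]{singh2026}: the network is untrained, and the width
tends to infinity before the depth. We do not revisit the residual-network bound or the
simulations of that paper, and we use none of its results.

\section{Related work}
\label{sec:related}

\paragraph{Mean-field theory and the correlation map.}
Reading input derivatives off the two-point covariance is an established idea. Poole et
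al.~\citep{poole2016} propagate a circle whose variance is already at the fixed point and
obtain a curvature recursion with forcing $3\chi_2/\chi_1^2$, which is the order-two law in
that setting. They also relate $\chi_2$ to the second derivative of the correlation map. The
general rule for differentiating that map is Price's theorem
\citep{price1958,voigtlaender2021}, which Daniely et al.~\citep{daniely2016} state for network
kernels in terms of dual activations. Roberts et al.~\citep{roberts2022} study criticality
through a low-order expansion of the kernel at two nearby inputs.

\paragraph{Higher derivatives at constant variance.}
The closest work other than \citep{singh2026} is that of Di Lillo et al.~\citep{dilillo2024}.
For inputs on a sphere, with every layer calibrated to unit variance, they prove that the
order-$k$ derivative has variance $L^{k-1}(c_k+o(1))$ at criticality. The exponent at every
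order is therefore theirs. Their kernel is an iterate of one scalar function, which they
differentiate by Fa\`a di Bruno's formula and induction. Liang and
Tran-Bach~\citep{liang2020} identify such iterates with generating functions of
Galton--Watson processes. This structure is absent for the network in \eqref{eq:target}, whose
first-layer variance $\sigma_w^2x^2+\sigma_b^2$ depends on the input.

\paragraph{Iteration of power series.}
Passing to the powers of the unknown to make a recursion linear is Carleman linearization.
For a power series with linear coefficient one, the resulting matrix has unit diagonal, and
the coefficients of the iterates are polynomials in the number of iterations; see
Jabotinsky~\citep{jabotinsky1963}. We borrow this device.

What we add is the choice to expand about perfect correlation at the actual, unequal
variances of the two inputs. With that choice the transient becomes a small linear
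perturbation of the triangular matrix. To our knowledge, the all-order law has not
previously been proved with an input-dependent variance.

\section{Setup}
\label{sec:setup}

The preactivations of a network of width $n$ with input $x\in\mathbb R$ are
\[
h^1=W^1x+b^1,\qquad h^{\ell+1}=W^{\ell+1}\phi(h^\ell)+b^{\ell+1}.
\]
All parameters are independent centered Gaussians. Biases have variance $\sigma_b^2$, and
weights have variance $\sigma_w^2$ in the first layer and $\sigma_w^2/n$ afterwards. We fix
$x$ and an order $K\ge1$, and from now on $h^\ell$ denotes a single neuron.

\subsection{Mean-field variance propagation}

Let $Z$ be standard normal. At infinite width, $q_\ell=\Ex[(h^\ell)^2]$ satisfies
\[
q_{\ell+1}=V(q_\ell),\qquad V(q):=\sigma_b^2+\sigma_w^2\,\Ex\big[\phi(\sqrt q\,Z)^2\big].
\]
The susceptibilities at a fixed point $\qs>0$ of $V$ are
\[
\chi_m:=\sigma_w^2\,\Ex\big[\phi^{(m)}(\sqrt{\qs}\,Z)^2\big],\qquad m\ge1,
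\]
and criticality means $\chi_1=1$. For any continuous $f$ of polynomial growth,
$\Ex f(\alpha Z)$ is smooth in $\alpha>0$, because the derivatives can be put on the Gaussian
density. This applies in particular to $V$.

\subsection{Jets and their generating polynomial}

For $0\le i,j\le K$ let $\Sigma^\ell_{ij}:=\Ex[\partial_x^ih^\ell\,\partial_x^jh^\ell]$ and
$v_j^\ell:=\Sigma^\ell_{jj}$. Independence of the layers gives
\begin{equation}
\label{eq:sigmap}
\Sigma^{\ell+1}_{ij}=\sigma_b^2\mathbf 1_{i=j=0}
+\sigma_w^2\,\Ex\big[\partial_x^i\phi(h^\ell)\;\partial_x^j\phi(h^\ell)\big].
\end{equation}
We collect the jet and its covariance in the polynomials
\[
H_\ell(s):=\sum_{j=0}^K\partial_x^jh^\ell\,\frac{s^j}{j!},
\qquad
C_\ell(s,t):=\Ex[H_\ell(s)H_\ell(t)]=\sum_{i,j=0}^K\Sigma^\ell_{ij}\frac{s^it^j}{i!\,j!}.
\]

Let $\cR:=\mathbb R[s,t]/(s^{K+1},t^{K+1})$, the finite-dimensional algebra of polynomials
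with powers of $s$ or $t$ above $K$ discarded. A function $F(s,t)$ with continuous
derivatives $\partial_s^i\partial_t^jF$ near the origin, for $0\le i,j\le K$, defines an
element of $\cR$ through its Taylor coefficients. This respects sums and products. With
$r:=|s|+|t|$,
\begin{equation}
\label{eq:small}
F=o(r^{2K})\quad\Longrightarrow\quad F=0\ \text{ in }\cR,
\end{equation}
since $\partial_s^i\partial_t^jF(0,0)$ is a limit of difference quotients of order
$i+j\le2K$.

\subsection{Assumptions}

\begin{description}
\item[(A1)] At each layer the jet $(h^\ell,\partial_xh^\ell,\dots,\partial_x^Kh^\ell)$ is a
centered Gaussian vector.
\item[(S)] $\phi\in C^K$, and $\phi^{(K)}$ has at most polynomial growth.
\item[(F)] $q_\ell\to\qs>0$, and $\lambda:=|V'(\qs)|<1$.
\end{description}

For $K=3$ these follow from the hypotheses of \citep[Theorem~2]{singh2026}. A1 is the
mean-field hypothesis of the same name there, and it describes the infinite-width limit at
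each fixed depth \citep{hanin2022}. Assumption S is weaker than the four bounded derivatives
required there. Assumption F spells out the attracting fixed point: the convergence
$q_\ell\to\qs$ is part of what ``attracting'' means in \citep[Lemma~2]{singh2026}.

By the chain rule, $\partial_x^j\phi(h^\ell)$ is the $j$th derivative of $\phi(H_\ell(s))$ at
$s=0$. A1 and S allow differentiation under the expectation, so \eqref{eq:sigmap} reads
\begin{equation}
\label{eq:layer}
C_{\ell+1}(s,t)=\sigma_b^2+\sigma_w^2\,\Ex\big[\phi(H_\ell(s))\,\phi(H_\ell(t))\big]
\qquad\text{in }\cR .
\end{equation}

\section{Theory}
\label{sec:theory}

Assume A1, S and F, and discard the finitely many layers before $q_\ell$ becomes and stays
positive. Near the origin define the smooth functions
\[
p_\ell(s):=\sqrt{C_\ell(s,s)},
\qquad
D_\ell(s,t):=p_\ell(s)p_\ell(t)-C_\ell(s,t).
\]
The gap $D_\ell$ is nonnegative by Cauchy--Schwarz, and it is zero when $s=t$. It therefore
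has no constant or linear term, and its quadratic part is a multiple of $(s-t)^2$. The
coefficient of $st$ identifies the multiple:
\begin{equation}
\label{eq:quadratic}
D_\ell=\tfrac12\omega_\ell(s-t)^2+O(r^3),
\qquad
\omega_\ell:=v_1^\ell-p_\ell'(0)^2 .
\end{equation}
Estimates in $r$ are always made at a fixed layer. For estimates in $\ell$, call a sequence in
a finite-dimensional space \emph{negligible} if it is $O(\theta^\ell)$ for every
$\theta\in(\lambda,1)$, and write $a_\ell\simeq a_\ell'$ when $a_\ell-a_\ell'$ is negligible.

\subsection{Two tools}

For $\alpha,\beta>0$ and $0\le m\le K$ put
\[
A_m(\alpha,\beta):=\sigma_b^2\mathbf 1_{m=0}
+\sigma_w^2\,\Ex\big[\phi^{(m)}(\alpha Z)\,\phi^{(m)}(\beta Z)\big].
\]
At $\alpha=\beta=\sqrt{\qs}$ this equals $\qs$ for $m=0$ and $\chi_m$ for $m\ge1$.

\begin{lemma}[Expansion about perfect correlation]
\label{lem:price}
Let $(X,Y)$ be centered Gaussian with standard deviations $\alpha,\beta>0$ and covariance
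$\alpha\beta-\delta$. As $\delta\downarrow0$, locally uniformly in $(\alpha,\beta)$,
\begin{equation}
\label{eq:taylor}
\sigma_b^2+\sigma_w^2\,\Ex[\phi(X)\phi(Y)]
=\sum_{m=0}^K A_m(\alpha,\beta)\frac{(-\delta)^m}{m!}+o(\delta^K).
\end{equation}
The coefficient $A_m$ is of class $C^{2K-2m}$ on $(0,\infty)^2$.
\end{lemma}

\begin{proof}
Write $c$ for the covariance. For $|c|<\alpha\beta$, the density $\rho(z_1,z_2)$ of $(X,Y)$
satisfies $\partial_c\rho=\partial_{z_1}\partial_{z_2}\rho$, as its Fourier transform shows.
Integration by parts gives Price's formula \citep{price1958},
\[
\partial_c^m\,\Ex[\phi(X)\phi(Y)]=\Ex[\phi^{(m)}(X)\phi^{(m)}(Y)],\qquad 0\le m\le K.
\]
Realize the pair as $X=\alpha Z$, $Y=\beta(\tau Z+\sqrt{1-\tau^2}\,Z')$, with
$\tau=c/(\alpha\beta)$ and $Z'$ an independent copy of $Z$. By dominated convergence the right
side is jointly continuous in $(\alpha,\beta,c)$ up to $c=\alpha\beta$, where $Y=\beta Z$.
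Taylor's theorem at that endpoint is \eqref{eq:taylor}.

The last assertion is immediate for an activation such as $\tanh$, all of whose derivatives
are bounded. In general, let $f\in C^i$ and $g\in C^j$ have polynomial growth together with
those derivatives, and let $\psi$ be a Schwartz function. We claim that
\[
I[f,g,\psi](\alpha,\beta):=\int f(\alpha z)g(\beta z)\psi(z)\,dz
\]
is $C^{i+j}$. It is continuous. If $i+j\ge1$, we may assume $i\ge1$ by symmetry, and then
\[
\partial_\alpha I=I[f',g,z\psi],
\qquad
\beta\,\partial_\beta I=-\alpha\,I[f',g,z\psi]-I[f,g,(z\psi)'],
\]
the second identity by substituting $z\mapsto z/\beta$ before differentiating. Induction on
$i+j$ proves the claim. Now take $f=g=\phi^{(m)}$.
\end{proof}

The second tool is the usual contraction estimate at an attracting fixed point. It is the one
step shared with the original proof \citep[Lemma~2]{singh2026}.

\begin{lemma}[The standard deviation becomes constant]
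\label{lem:transient}
In $\cR$, $p_\ell\simeq\sqrt{\qs}$.
\end{lemma}

\begin{proof}
Put $\Psi(\alpha):=\sqrt{V(\alpha^2)}$, which fixes $\sqrt{\qs}$ and has slope $V'(\qs)$
there. Setting $t=s$ in \eqref{eq:layer} shows that $p_{\ell+1}$ and $\Psi\circ p_\ell$ agree
through order $K$ at $s=0$. Let $e_{j,\ell}$ be the $j$th derivative of $p_\ell-\sqrt{\qs}$ at
$0$. The mean value theorem for $j=0$, and the chain rule for $1\le j\le K$, give
\[
e_{j,\ell+1}=\big(V'(\qs)+o(1)\big)\,e_{j,\ell}+B_{j,\ell}.
\]
Here $B_{0,\ell}=B_{1,\ell}=0$, and in general $B_{j,\ell}$ is a polynomial in
$e_{1,\ell},\dots,e_{j-1,\ell}$ of degree at most $j$, with bounded coefficients and no
constant term. By induction on $j$, $B_{j,\ell}$ is negligible. The multiplier is eventually
smaller in modulus than any $\theta>\lambda$, so $e_{j,\ell}$ is negligible too.
\end{proof}

\subsection{One recursion for all orders}

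\begin{proposition}[Recursion for the gap]
\label{prop:gap}
There are negligible sequences $\varepsilon_{m,\ell}\in\cR$ such that, in $\cR$,
\begin{equation}
\label{eq:gap}
D_{\ell+1}=\sum_{m=1}^K\frac{(-1)^{m-1}\chi_m}{m!}\,D_\ell^m
+\sum_{m=0}^K\varepsilon_{m,\ell}\,D_\ell^m .
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:price} to $X=H_\ell(s)$ and $Y=H_\ell(t)$, so that
$\delta=D_\ell(s,t)=O(r^2)$. Replace $A_m$ by its Taylor polynomial $T_{m,\ell}$ of degree
$2K-2m$ at $(p_\ell(0),p_\ell(0))$. Each replacement costs $o(r^{2K-2m})\,O(r^{2m})$, so
\eqref{eq:small} and \eqref{eq:layer} give
\begin{equation}
\label{eq:exact}
C_{\ell+1}=\sum_{m=0}^K T_{m,\ell}\big(p_\ell(s),p_\ell(t)\big)\frac{(-D_\ell)^m}{m!}
\qquad\text{in }\cR .
\end{equation}
The factor $T_{m,\ell}(p_\ell(s),p_\ell(t))$ is a polynomial in $p_\ell(s)-p_\ell(0)$ and
$p_\ell(t)-p_\ell(0)$, which are negligible by Lemma~\ref{lem:transient}. Its coefficients are
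bounded in $\ell$, and its constant term $A_m(p_\ell(0),p_\ell(0))$ is a smooth function of
$p_\ell(0)\simeq\sqrt{\qs}$. The factor is therefore $\simeq\qs$ for $m=0$ and $\simeq\chi_m$
for $m\ge1$. Subtract \eqref{eq:exact} from $p_{\ell+1}(s)p_{\ell+1}(t)\simeq\qs$.
\end{proof}

\subsection{Growth at criticality}

Write $\Delta a_\ell:=a_{\ell+1}-a_\ell$. The mechanism is already visible at $K=3$, where
$D_\ell^4=0$ in $\cR$. With $\chi_1=1$ and the $\varepsilon$ terms left out, \eqref{eq:gap}
and its square are
\[
\Delta D_\ell=-\tfrac12\chi_2D_\ell^2+\tfrac16\chi_3D_\ell^3,
\qquad
\Delta(D_\ell^2)=-\chi_2D_\ell^3,
\]
and its cube is $\Delta(D_\ell^3)=0$. Thus $D_\ell^3$ is constant in depth, $D_\ell^2$ is
linear and $D_\ell$ is quadratic. The proof below does this at every order with the
$\varepsilon$ terms kept.

\begin{theorem}[Critical growth at every order]
\label{thm:main}
Assume A1, S and F with $K\ge2$, and let $\chi_1=1$. Then $v_1^\ell\simeq v_1^\ast$ for a
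constant $v_1^\ast$. For $2\le k\le K$ there is a polynomial $P_k$ of degree at most $k-1$
with $v_k^\ell\simeq P_k(\ell)$, and
\begin{equation}
\label{eq:main}
v_k^L=\frac{(2k)!}{2^{2k-1}}\,\chi_2^{k-1}(v_1^\ast)^k\,L^{k-1}+O(L^{k-2}).
\end{equation}
The cases $k=2$ and $k=3$ are \eqref{eq:target}.
\end{theorem}

\begin{proof}
Fix $1\le k\le K$. The assumptions also hold with $k$ in place of $K$, so we work with jets of
order $k$. Every monomial of total degree above $2k$ is then zero in $\cR$, and
\eqref{eq:quadratic} gives
\begin{equation}
\label{eq:top}
D_\ell^{k+1}=0,
\qquad
D_\ell^k=\Big(-\frac{\omega_\ell}{2}\Big)^k\binom{2k}{k}s^kt^k .
\end{equation}

Raise \eqref{eq:gap} to the powers $m=0,\dots,k$. The vector
$y_\ell:=(1,D_\ell,\dots,D_\ell^k)\in\cR^{k+1}$ satisfies
\[
y_{\ell+1}=(I+N+E_\ell)\,y_\ell ,
\]
where the matrix $E_\ell$ collects all terms containing an $\varepsilon$ and is negligible.
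The matrix $N$ is real and independent of $\ell$. Since
\[
\big(D-\tfrac12\chi_2D^2+\cdots\big)^m=D^m-\tfrac12m\chi_2D^{m+1}+\cdots,
\]
it is strictly upper triangular, with $N_{m,m+1}=-m\chi_2/2$.

The spectral radius of $I+N$ is one, so for each $\eta>0$ there is a norm in which
$\|I+N\|<1+\eta$. As $E_\ell\to0$, it follows that $y_\ell=O((1+\eta)^\ell)$ for every
$\eta>0$. Hence $E_\ell y_\ell$ is negligible, and
\begin{equation}
\label{eq:linear}
\Delta y_\ell\simeq Ny_\ell .
\end{equation}

It remains to read off one coefficient. By the definition of $D_\ell$ and
Lemma~\ref{lem:transient}, the coefficient of $s^kt^k$ in $D_\ell$ is
\begin{equation}
\label{eq:read}
\frac{p_\ell^{(k)}(0)^2-v_k^\ell}{k!^2}\simeq-\frac{v_k^\ell}{k!^2}.
\end{equation}
For $k=1$, \eqref{eq:linear} gives $\Delta D_\ell\simeq0$, so $\Delta v_1^\ell\simeq0$. The
partial sums of a negligible sequence differ negligibly from their limit. Therefore
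$v_1^\ell\simeq v_1^\ast$ for some $v_1^\ast$, and $\omega_\ell\simeq v_1^\ast$ as well.

For $k\ge2$, iterating \eqref{eq:linear} gives $\Delta^{k-1}y_\ell\simeq N^{k-1}y_\ell$. In
row $m=1$ of $N^{k-1}$ only the last entry can be nonzero, and it equals
$N_{1,2}N_{2,3}\cdots N_{k-1,k}$. Thus
\[
\Delta^{k-1}D_\ell\simeq(k-1)!\,\Big(-\frac{\chi_2}{2}\Big)^{k-1}D_\ell^k .
\]
Comparing coefficients of $s^kt^k$ by \eqref{eq:top} and \eqref{eq:read},
\[
\Delta^{k-1}v_k^\ell\simeq(k-1)!\,\frac{(2k)!}{2^{2k-1}}\,\chi_2^{k-1}(v_1^\ast)^k .
\]
Summing $k-1$ times gives the polynomial $P_k$ and its coefficient of $\ell^{k-1}$.
\end{proof}

This completes the proof of \eqref{eq:target}. The statement does not require $v_1^\ast>0$,
but positivity is easily checked when $\sigma_b>0$. Under A1, $\omega_\ell$ is the conditional
variance of $\partial_xh^\ell$ given $h^\ell$. By \eqref{eq:sigmap}, and conditioning on
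$h^\ell$,
\begin{align*}
\omega_{\ell+1}
&=\min_{\gamma\in\mathbb R}\Big\{\sigma_b^2\gamma^2
+\sigma_w^2\,\Ex\big[(\phi'(h^\ell)\,\partial_xh^\ell-\gamma\phi(h^\ell))^2\big]\Big\}\\
&\ge\sigma_w^2\,\Ex[\phi'(h^\ell)^2]\,\omega_\ell .
\end{align*}
The multipliers are positive and $\simeq1$, so their infinite product is positive. Since
$\omega_1=\sigma_w^2\sigma_b^2/q_1>0$, we get $v_1^\ast=\lim\omega_\ell>0$.

\subsection{Closure on the susceptibilities}

Conjecture~1 of \citep{singh2026} asks whether, at the variance fixed point, the recursion for
$v_k$ has coefficients polynomial in $\chi_1,\dots,\chi_k$ and free of every other moment of
the activation. The expansion above answers this, and the dependence is in fact linear.
Neither criticality nor $\lambda<1$ is needed.

\begin{corollary}[Closure at every order]
\label{cor:closure}
Assume A1 and S, and let $\qs>0$ be a fixed point of $V$. Suppose that the variance at layer
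$\ell$ equals $\qs$ through order $K$ in the input, that is,
$C_\ell(s,s)=\qs+O(s^{K+1})$. Then the same holds at layer $\ell+1$, and
\begin{equation}
\label{eq:closure}
C_{\ell+1}-\qs=\sum_{m=1}^K\frac{\chi_m}{m!}\,(C_\ell-\qs)^m\qquad\text{in }\cR .
\end{equation}
\end{corollary}

\begin{proof}
The derivation of \eqref{eq:exact} used only A1, S and $q_\ell>0$. Substitute
$p_\ell=\sqrt{\qs}$ and $D_\ell=\qs-C_\ell$, both valid in $\cR$, to get \eqref{eq:closure}.
Setting $t=s$ gives the first claim.
\end{proof}

As a check, take $K=3$, write $c_{ij}=\Sigma^\ell_{ij}$ and omit the index $\ell$ on the right
below. The hypothesis determines the entries $\Sigma_{0j}$, and the terms of $C_\ell-\qs$ of
total degree at most four in $\cR$ are
\[
-\tfrac12v_1(s-t)^2-\tfrac12c_{12}(s-t)^2(s+t)
+\tfrac14v_2s^2t^2+\tfrac16c_{13}(s^3t+st^3).
\]
The coefficient of $s^3t^3$ is $\tfrac12v_1v_2-\tfrac13v_1c_{13}+c_{12}^2$ in the square and
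$\tfrac52v_1^3$ in the cube. Hence \eqref{eq:closure} gives
\[
v_3^{\ell+1}=\chi_1v_3+\chi_2\big(9v_1v_2-6v_1c_{13}+18c_{12}^2\big)+15\chi_3v_1^3,
\]
in agreement with \citep[Proposition~3]{singh2026}.

\section{Discussion}
\label{sec:discussion}

Three parts of the original argument are no longer needed. The first is the evaluation of jet
moments, together with the variance identities and the regression that support it. The
expansion \eqref{eq:taylor} has the susceptibilities as its coefficients at the fixed point,
so no other moment arises and nothing has to cancel. In particular, the parity of $\phi$,
which is invoked in the proofs of \citep[Propositions~2 and~4]{singh2026}, plays no role.

The second is the system of off-diagonal covariances. The powers of $D_\ell$ contain exactly
the combinations of them that affect $v_k$, and the leading constant is a product of
superdiagonal entries. The third is the separate treatment of the transient in each recursion.
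The error $E_\ell y_\ell$ is linear in the state, so one norm estimate handles all orders.

The proof of Theorem~\ref{thm:main} does not use the form of the first layer. It therefore
applies to any centered Gaussian initial jet for which F holds, including the jet of
directional derivatives of a network with vector input. It does use $\qs>0$ and $\lambda<1$,
and it says nothing about critical networks whose variance tends to zero, such as $\tanh$
without bias.

\section{Conclusions}
\label{sec:conclusions}

The critical growth theorem of Singh and Singh follows from one Taylor expansion in the
covariance and one triangular matrix. The same argument gives the constant $(2k)!/2^{2k-1}$ at
every order, so the sequence $3$, $45/2$ continues with $315$ at order four. It also shows
that each derivative variance differs from a polynomial in depth by a geometrically small
amount, and that at the variance fixed point the recursion closes on the susceptibilities at
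every order.

\end{document}
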